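# SeeSaw: Oracle-Variance Sparse Regression and Experimental Design on Every Action Set

Claude

*Autonomous unpublished manuscript*

**Abstract.** How accurately can one coefficient of an $s$-sparse linear model be estimated from a given design? Jang, Zhang and Jun (2022) proposed a diagonal entry of the inverse covariance as the limit. We show that the answer is governed by inverses of small principal submatrices. For every design matrix and every linear functional, our estimator SeeSaw attains, up to a factor $1+\epsilon$, the error of least squares on the worst *known* support of size $k$. No eigenvalue, compatibility or normalization condition is needed. It suffices to take $k\asymp s^2\log d$ for all parameters, or $k\asymp s\log(2/\rho)\log d$ for all but a $\rho$ fraction of sign patterns, and the smaller of these sizes is necessary. This yields a design criterion with a lower bound on every action set. For sparse linear bandits with $K$ arms, we determine the data-poor regret up to logarithms as a function of $K$ and $\rho$. With polynomially many arms, the $s^{1/3}n^{2/3}$ rate conjectured by Hao et al. (2020) holds for almost all sign patterns, although the worst case remains $s^{2/3}n^{2/3}$.

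## 1 Introduction

Sparse linear models can be learned from far fewer observations than features. In experimental design and in bandits, the learner also chooses those observations from a given action set. To choose well, it must know which property of a design determines its accuracy.

Hao et al. (2020) used the smallest eigenvalue of the design covariance $Q$, whose optimal value is $\mathcal C_{\min}$. Jang et al. (2022) introduced the estimator PopArt and the sharper criterion $H_*^2=\min_\mu\max_i(Q(\mu)^{-1})_{ii}$. They speculated that $(Q^{-1})_{ii}$ is the limit for testing whether the $i$-th coefficient vanishes. They also asked whether $H_*$ can be improved, and whether the empirical covariance can replace the population covariance.

The speculation cannot hold literally, because $(Q^{-1})_{ii}$ ignores sparsity. It is infinite for compressed sensing designs, and van de Geer (2019) beats it for certain invertible $Q$. The natural repair is the *oracle variance* $\omega_k^2$, which is the variance of least squares on the worst known support of size $k$.

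The oracle variance is a classical lower bound, and the difficulty is to attain it. The methods we know of that do so need a well-conditioned covariance with additional structure. On an arbitrary design, the best bound we know loses a factor $\sqrt{s\log d}$ (Cai and Low, 2004). This leads to our question: is the oracle variance attainable on every design?

| | Bound | Scope |
|---|---|---|
| *Estimation error, in units of $\sigma/\sqrt n$* | | |
| Cai and Low (2004) | $O(\omega_{2s}\sqrt{s\log d})$ | every design |
| Jang et al. (2022) | $\tilde O(\omega_d)$ | known invertible $Q$ |
| Theorem 1 | $(1+\epsilon)\,\omega_k$, $\ k\asymp_\epsilon s_\rho\log d$ | every design |
| Theorem 4 | at least $\omega_s$ | every design |
| *Data-poor regret* | | |
| Jang et al. (2022) | $\tilde O((sH_*n)^{2/3})$ | $\mathcal A$ spans $\mathbb R^d$ |
| Jang et al. (2022) | $\Omega((s^2n^2/\mathcal C_{\min})^{1/3})$ | exponentially many arms |
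| Theorems 3 and 5 | $\tilde\Theta((s_{\rho/K}\,n^2/\mathcal C_{\min})^{1/3})$ | $K$ arms |

*Table 1: Our bounds and prior work. Here $s_\rho=s\min\{s,\log(2/\rho)\}$, where $\rho$ is the fraction of sign patterns excluded. The choice $\rho=0$ excludes none and gives $s_0=s^2$.*

**First** (Section 3), we answer the question with a new estimator, SeeSaw, which uses only the empirical covariance. It gives the usual $z$-interval with the oracle standard error. It also leads to a design criterion $H_k\le H_*$ that can be finite when the actions do not span $\mathbb R^d$.

**Second** (Section 4), we obtain regret bounds for arbitrary finite action sets. With polynomially many arms, they improve $s^{2/3}$ to $s^{1/3}$ for almost all sign patterns.

**Third** (Section 5), we prove lower bounds for every design and every action set. We also show that the required size of $k$ is optimal up to a constant, and that our regret is optimal up to logarithms.

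Our results are statistical. SeeSaw costs as much as best subset selection, and we assume Gaussian noise. Appendix A discusses related work.

## 2 Problem Definition and Preliminaries

**Sparse linear bandits.** The learner has a finite action set $\mathcal A\subset[-1,1]^d$. In round $t$ it plays $A_t\in\mathcal A$ and observes $\langle\theta,A_t\rangle$ plus independent $N(0,\sigma^2)$ noise. Here $\sigma$ is known and $\|\theta\|_0\le s$. The regret is
$$\mathrm{Reg}(n)=\sum_{t\le n}\max_{a\in\mathcal A}\langle\theta,a-A_t\rangle .$$

**Regression and experimental design.** A fixed design is any real $n\times d$ matrix $X$. We observe $Y=X\theta+\sigma\xi$ with $\xi\sim N(0,I_n)$, and we estimate $\langle c,\theta\rangle$ for a given $c\ne0$. Let $\hat Q=X^\top X/n$. For a distribution $\mu$ on $\mathcal A$, let $Q(\mu)=\sum_a\mu(a)aa^\top$, and let $\mathcal C_{\min}=\max_\mu\lambda_{\min}(Q(\mu))$.

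**Definition 1 (Oracle variance).** For $Q\succeq0$ and an integer $k\ge1$,
$$\omega_k(c;Q):=\sup\{\langle c,v\rangle:\ \|v\|_0\le k,\ v^\top Qv\le1\}\in[0,\infty].$$

When the submatrices are invertible,
$$\omega_k^2(c;Q)=\max_{|T|\le k}c_T^\top(Q_{TT})^{-1}c_T .$$
In particular, $\omega_k^2(e_i;Q)$ increases with $k$ to $(Q^{-1})_{ii}$.

**Definition 2 (Exceptional signs).** A property holds for *$\rho$-almost every* $s$-sparse $\theta$ if, for each $s$-sparse $\beta$, it holds at $\theta=(\zeta_j\beta_j)_j$ for at least a $1-\rho$ fraction of the vectors $\zeta\in\{\pm1\}^d$.

Supports and magnitudes are thus always worst-case, and $\rho=0$ means every $s$-sparse $\theta$. We take $\rho\in[0,1/2]$ throughout.

**Notation.** Let $s_\rho=s\min\{s,\log(2/\rho)\}\in[s,s^2]$ and $\ell_k=1+\max\{0,\log(d/k)\}$. There are at most $e^{k\ell_k}$ subsets of $[d]$ of size $\min\{k,d\}$. We write $Z$ for a standard normal variable and define $z_\alpha$ by $\mathbb P(|Z|>z_\alpha)=\alpha$. The symbols $\lesssim$ and $\gtrsim$ hide absolute constants.

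## 3 Oracle-Variance Regression and Experimental Design for Sparse Models

**SeeSaw.** The estimator solves penalized best subset selection twice, tilting the objective first toward $c$ and then toward $-c$. It returns the rescaled difference of the two optimal *values*.

> **Algorithm 1: SeeSaw**
>
> **Input:** $X,Y,c$, an integer $k$, an accuracy $\epsilon\in(0,1]$, and $\ell\ge\ell_k$.
>
> 1. Compute the oracle standard error $w=\sigma\,\omega_k(c;\hat Q)/\sqrt n$, assumed finite.
> 2. Set $B=3\sqrt{k\ell}$, $\ \tau=B/\epsilon$ and $\lambda=2(\tau+B)^2/k$.
> 3. Compute $\displaystyle F_\pm=\max_{\|u\|_0\le k/2}\Big\{\pm\frac{\tau}{w}\langle c,u\rangle-\frac{\|Y-Xu\|_2^2}{2\sigma^2}-\lambda\|u\|_0\Big\}$.
> 4. **Return** $\hat c=w(F_+-F_-)/(2\tau)$.

On an ill-conditioned design, the selected model can change completely under a small perturbation. The optimal values are stable. After centering at the true parameter, $\theta$ enters only through the penalty, so each coordinate of $\theta$ can move each value by at most $\lambda$. Dividing by the large tilt $\tau$ makes this influence small, and using opposite tilts makes the bias an odd function.

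The next proposition makes this precise. Its proof is in Appendix B.

**Proposition 1.** Let $k\ge4s$. There is an event $\mathcal E$, not depending on $c$ or $\theta$, with $\mathbb P(\mathcal E)\ge1-e^{-k\ell}$. There is also a function $b:\mathbb R^d\to\mathbb R$ such that:

1. $b(-\theta)=-b(\theta)$.
2. Changing one coordinate of $\theta$ arbitrarily changes $b(\theta)$ by at most $24\epsilon^{-1}\sqrt{\ell/k}$.
3. For every $s$-sparse $\theta$ and $z\ge0$,
$$\mathbb P\Big(\mathcal E\cap\Big\{\Big|\frac{\hat c-\langle c,\theta\rangle}{w}-b(\theta)\Big|>(1+\epsilon)\big(1+2\sqrt{s/k}\big)z\Big\}\Big)\le\mathbb P(|Z|>z).$$

An odd function with bounded differences is small on most of the cube. This gives our main result.

**Theorem 1.** Let $X$ be any design, and let $k\ge4s$. For $\rho$-almost every $s$-sparse $\theta$ and every $z\ge0$, with probability at least $\mathbb P(|Z|\le z)-e^{-k\ell}$,
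$$|\hat c-\langle c,\theta\rangle|\le\frac{\sigma\,\omega_k(c;\hat Q)}{\sqrt n}\left[(1+\epsilon)\Big(1+2\sqrt{\frac sk}\Big)z+\frac{17}{\epsilon}\sqrt{\frac{s_\rho\ell}{k}}\right].\tag{1}$$
If $k\ge289\,\epsilon^{-4}s_\rho\ell$, the bracket is at most $(1+2\epsilon)z+\epsilon$.

*Proof.* Put $\Delta=24\epsilon^{-1}\sqrt{\ell/k}$. The vectors $\theta$ and $-\theta$ differ in at most $s$ coordinates, so $|b(\theta)|\le s\Delta/2$ for every $s$-sparse $\theta$.

Under uniform signs, $b(\theta)$ has mean zero and depends on at most $s$ independent variables. The bounded differences inequality (McDiarmid, 1989) gives
$$\mathbb P(|b(\theta)|>x)\le2e^{-2x^2/(s\Delta^2)}.$$
Hence $|b(\theta)|\le\Delta\sqrt{s_\rho/2}\le17\epsilon^{-1}\sqrt{s_\rho\ell/k}$ for $\rho$-almost every $\theta$. Proposition 1(3) now gives (1).

Under the stated condition on $k$, the second term of the bracket is at most $\epsilon$, and $2\sqrt{s/k}\le\epsilon/2$. ∎

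For $c=e_i$, inverting (1) gives a test of $\theta_i=0$ with the level and power of the oracle $z$-test, up to the displayed slack. So the speculation of Jang et al. becomes attainable on every design once $Q$ is replaced by its $k\times k$ principal submatrices. Theorem 4 gives the converse with $s\times s$ submatrices. The other coordinates of $\theta$ need not even be identifiable.

**Remark 1.** One can keep $k=4s$ and pay in the constant instead. For fixed $\rho>0$ and a fixed confidence level, the error is then $O(\sigma\omega_{4s}\sqrt{\log(ed)/n})$.

**Corollary 1.** Apply SeeSaw to $K$ functionals with $k\ge4s$, $\epsilon=1$ and $\ell=\log(2ed/\delta)$. For $\rho$-almost every $s$-sparse $\theta$, with probability at least $1-\delta$, all of them satisfy
$$|\hat c-\langle c,\theta\rangle|\le\Lambda\,\frac{\sigma\,\omega_k(c;\hat Q)}{\sqrt n},\qquad \Lambda:=4\sqrt{2\log\frac{2K}{\delta}}+17\sqrt{\frac{s_{\rho/K}\,\ell}{k}}.\tag{2}$$

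*Proof.* Use $\rho/K$ and $z=\sqrt{2\log(2K/\delta)}$ for each functional, and take union bounds. The event $\mathcal E$ is common to all of them. ∎

**Experimental design.** Theorem 1 suggests one criterion for the coordinates and one for the rewards:
$$H_k:=\min_\mu\max_{i\in[d]}\omega_k(e_i;Q(\mu)),\qquad G_k:=\min_\mu\max_{a\in\mathcal A}\omega_k(a;Q(\mu)).$$
The squared objectives are convex in $\mu$, since
$$\omega_k^2(c;Q)=\sup_{\|v\|_0\le k}\big(2\langle c,v\rangle-v^\top Qv\big).$$
The definitions give
$$H_k\le H_d=H_*,\qquad G_k\le kH_k,\qquad G_k^2\le k/\mathcal C_{\min}.\tag{3}$$

These gaps can be infinite. For example, $O(k\log d)$ random sign vectors form a restricted isometry with high probability, so $H_k=O(1)$. If they number fewer than $d$, then $H_*=\infty$. Similarly, duplicating a feature leaves $G_k$ unchanged, but it sends $H_*$ to infinity and sends $\mathcal C_{\min}$ and the compatibility constant to zero.

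A design can be implemented with a number of samples that is logarithmic in $d$.

**Lemma 1.** Suppose $\omega_k^2(a;Q(\mu))\le g$ for all $a\in\mathcal A$, and let $\epsilon\in(0,1)$. If $n\ge4gk\ell_k/\epsilon^2$, there are $n$ actions such that
$$\omega_k(c;\hat Q)\le(1-\epsilon)^{-1/2}\omega_k(c;Q(\mu))\quad\text{for all }c.$$

The design attaining $H_k$ satisfies the hypothesis with $g=k^2H_k^2$. So every coordinate can be given standard error $(1+O(\epsilon))\sigma H_k/\sqrt n$. Thresholding as in PopArt then gives its three recovery guarantees with $H_k$ in place of $H_*$.

**Theorem 2.** Let $k=\lceil4s_{\rho/d}\rceil$, $\ell=\log(2ed/\delta)$, $n\ge16k^3\ell H_k^2$ and $t=22\sigma H_k\sqrt{\ell/n}$. There are $n$ actions and an estimator $\hat\theta$ such that, for $\rho$-almost every $s$-sparse $\theta$, with probability at least $1-\delta$,
$$\|\hat\theta-\theta\|_\infty\le2t,\qquad\mathrm{supp}(\hat\theta)\subseteq\mathrm{supp}(\theta),\qquad\|\hat\theta-\theta\|_1\le2st .$$

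*Proof.* Use Lemma 1 with $\epsilon=1/2$, and apply Corollary 1 to $e_1,\dots,e_d$. Here $\Lambda\le15\sqrt\ell$, so each coordinate is estimated within $t$. Set to zero the estimates of magnitude at most $t$. This removes all coordinates outside the support and moves each of the others by at most $t$. ∎

## 4 Improved Sparse Linear Bandits using SeeSaw

In this section $\sigma=1$ and $|\mathcal A|\le K$. Like Hao et al. and Jang et al., we explore and then commit. We estimate each reward directly, because passing through the $\ell_1$ error would discard the cancellation among coordinates.

> **Algorithm 2: Explore then commit with SeeSaw**
>
> **Input:** $\mathcal A,n,s,\rho$ and $k\ge4s$.
>
> 1. Take $\ell$ and $\Lambda$ from Corollary 1 with $\delta=1/n$. Set $n_0=\lceil\max\{(\Lambda G_kn)^{2/3},\,16k\ell G_k^2\}\rceil$.
> 2. Play the $n_0$ actions that Lemma 1 provides, with $\epsilon=1/2$, for the design attaining $G_k$.
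> 3. Estimate $\langle a,\theta\rangle$ by SeeSaw for each nonzero $a\in\mathcal A$. Estimate it by $0$ for $a=0$.
> 4. Play an action with the largest estimate in all remaining rounds.

**Theorem 3.** For $\rho$-almost every $s$-sparse $\theta$, if $\max_{a\in\mathcal A}|\langle a,\theta\rangle|\le1$, then Algorithm 2 satisfies
$$\mathbb E\,\mathrm{Reg}(n)\le5(\Lambda G_kn)^{2/3}+32k\ell G_k^2+4 .$$

*Proof.* Exploration costs at most $2n_0$, including when $n_0\ge n$. With probability at least $1-1/n$, every estimate is within $\Lambda G_k\sqrt{2/n_0}$ of its target. Hence the expected regret is at most
$$2n_0+2n\Lambda G_k\sqrt{2/n_0}+2 .$$
Substituting $n_0$ gives the claim. ∎

Take $k=4s$ and suppose $\log K\lesssim s\ell$. By (2) and (3),
$$\mathbb E\,\mathrm{Reg}(n)\lesssim\left(\frac{s\min\{s,\log(2K/\rho)\}\,\ell\,n^2}{\mathcal C_{\min}}\right)^{1/3}+\frac{s^2\ell}{\mathcal C_{\min}}+1.\tag{4}$$

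When $K$ and $1/\rho$ are polynomial in $dn$, the leading term is $\tilde O(\mathcal C_{\min}^{-1/3}s^{1/3}n^{2/3})$. Hao et al. conjectured this dependence on $s$, and Jang et al. ruled it out in the worst case. Bound (4) shows that, up to logarithms, the rate $s^{2/3}$ requires exponentially many arms or exponentially rare sign patterns.

## 5 Matching lower bounds

We say that an estimator has *radius $r$ at level $\alpha$* if $\mathbb P_\theta(|\hat c-\langle c,\theta\rangle|>r)\le\alpha$ for $\rho$-almost every $s$-sparse $\theta$. Our first lower bound adapts the classical oracle argument to this definition and to randomized and adaptive designs.

**Theorem 4.**

1. Let $X$ be fixed, or random and independent of the noise, with $\mathbb E\hat Q=Q$. If $\alpha+\rho<1$, every radius at level $\alpha$ satisfies
$$r\ge z_{\alpha+\rho}\,\sigma\,\omega_s(c;Q)/\sqrt n .$$
So every nonadaptive design on $\mathcal A$ has radius at least $z_{\alpha+\rho}\sigma H_s/\sqrt n$ for some coordinate, and at least $z_{\alpha+\rho}\sigma G_s/\sqrt n$ for some action.
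2. Suppose an adaptive design on $\mathcal A$ allows, for each $i$, a test of $\theta_i=0$ against $|\theta_i|\ge r$ that errs with probability at most $1/4$ for every $s$-sparse $\theta$ in either hypothesis. Then $r\ge\sigma H_s/\sqrt n$.

The remaining gap between Theorems 1 and 4 is the increase from $s$ to $k\asymp s_\rho\log d$. This increase is necessary.

**Proposition 2.** Let $X=I_d$ and $c=(1,\dots,1)$, so that $\sigma\omega_k(c;\hat Q)/\sqrt n=\sigma\sqrt k$ for $k\le d$. If $d\ge10^4s^3$ and $\rho\le1/100$, every radius at level $1/10$ satisfies $r\gtrsim\sigma\sqrt{s_\rho\log d}$.

Finally, the regret bound (4) is optimal up to logarithmic factors.

**Theorem 5.** There is an absolute constant $C$ with the following property. Let $\kappa\in(0,1]$, $\rho\le1/100$, $n\ge Cs^3/\kappa^2$ and $K\ge n^6$. There is an action set in dimension $d\le n^5$, with at most $K$ arms and $\mathcal C_{\min}\ge\kappa^2/4$, on which every algorithm fails as follows. For some $(s+1)$-sparse $\beta$ with $\|\beta\|_1\le1$, more than a $\rho$ fraction of the sign patterns of $\beta$ give
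$$\mathbb E\,\mathrm{Reg}(n)\gtrsim\big(s_{\rho/K}\,n^2/\kappa^2\big)^{1/3}.$$

With $\rho=0$ and $K=n^6$, this proves the $s^{2/3}$ lower bound of Jang et al. using polynomially many arms. Appendices C and D contain the proofs. Theorem 5 rests on two ideas.

**Hiding a block.** The signal occupies one of $100n$ blocks, and the rewarding arms of a block reveal nothing about the other blocks. To locate the signal, the learner must use costly informative arms, as in Hao et al. Locating a single coordinate would reveal the block, so every coordinate must stay hidden.

**Pseudorandom columns.** We make the columns of the informative arms look like fresh random signs to every adaptive learner, even one that repeats arms. Replacing the $s$ active columns one at a time leads to a law of the observations that does not depend on the block.

## 6 Conclusion

On every design, the accuracy of sparse estimation of a linear functional lies between two oracle variances. Their support sizes differ by a logarithmic factor for almost all sign patterns, and by a further factor $s$ in the worst case. Both increases are necessary. The same dependence on signs separates the $s^{1/3}$ and $s^{2/3}$ regret rates.

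Several questions remain open. We do not know on which designs the oracle variance is attainable in polynomial time, and our proof does not cover asymmetric noise. Our lower bounds for estimation hold on every action set, but our regret lower bound is a worst case over action sets.

## References

- Y. Abbasi-Yadkori, D. Pál and C. Szepesvári. Online-to-confidence-set conversions and application to sparse stochastic bandits. *AISTATS*, 2012.
- P. Bellec and C.-H. Zhang. De-biasing the Lasso with degrees-of-freedom adjustment. *Bernoulli*, 2022.
- C. Borell. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 1975.
- T. Cai and Z. Guo. Confidence intervals for high-dimensional linear regression: minimax rates and adaptivity. *Ann. Statist.*, 2017.
- T. Cai and M. Low. Minimax estimation of linear functionals over nonconvex parameter spaces. *Ann. Statist.*, 2004.
- E. Candès and Y. Plan. Near-ideal model selection by $\ell_1$ minimization. *Ann. Statist.*, 2009.
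- G. Chandrasekaran, R. Meka and K. Stavropoulos. Sparse linear regression is easy on random supports. arXiv:2511.06211, 2025.
- O. Collier, L. Comminges and A. Tsybakov. Minimax estimation of linear and quadratic functionals on sparsity classes. *Ann. Statist.*, 2017.
- D. Donoho. Statistical estimation and optimal recovery. *Ann. Statist.*, 1994.
- B. Hao, T. Lattimore and M. Wang. High-dimensional sparse linear bandits. *NeurIPS*, 2020.
- B. Hao, T. Lattimore and W. Deng. Information directed sampling for sparse linear bandits. *NeurIPS*, 2021.
- K. Jang, C. Zhang and K.-S. Jun. PopArt: efficient sparse regression and experimental design for optimal sparse linear bandits. *NeurIPS*, 2022.
- J. Janková and S. van de Geer. Semiparametric efficiency bounds for high-dimensional models. *Ann. Statist.*, 2018.
- A. Javanmard and A. Montanari. Nearly optimal sample size in hypothesis testing for high-dimensional regression. arXiv:1311.0274, 2013.
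- A. Javanmard and A. Montanari. Hypothesis testing in high-dimensional regression under the Gaussian random design model: asymptotic theory. *IEEE Trans. Inf. Theory*, 2014.
- A. Javanmard and A. Montanari. Debiasing the Lasso: optimal sample size for Gaussian designs. *Ann. Statist.*, 2018.
- A. Maurer. A bound on the deviation probability for sums of non-negative random variables. *J. Inequal. Pure Appl. Math.*, 2003.
- C. McDiarmid. On the method of bounded differences. *Surveys in Combinatorics*, 1989.
- D. Panchenko. *The Sherrington–Kirkpatrick Model*. Springer, 2013.
- L. Schwartz, H. Flynn and G. Neu. Sparse optimistic information directed sampling. *NeurIPS*, 2025.
- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- S. van de Geer. On the asymptotic variance of the debiased Lasso. *Electron. J. Stat.*, 2019.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
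- J. Xie and D. Huang. Linear functional testing with general loadings in sparse regression: separation rates and computational barriers. arXiv:2605.21360, 2026.

---

# Appendix

## A Related work

**Inference in sparse regression.** Lower bounds in terms of the oracle variance appear in Javanmard and Montanari (2014) and Janková and van de Geer (2018). Van de Geer (2019) attains them for special covariances and identifies general covariances as a difficult goal. The debiased Lasso has been analyzed at large sparsity for well-conditioned designs whose covariance is known or has a sparse inverse (Javanmard and Montanari, 2013, 2018; Bellec and Zhang, 2022). Cai and Guo (2017) and Xie and Huang (2026) study the limits for well-conditioned random designs. Theorem 1 is conditional on an arbitrary design and requires only that its own bound be finite.

**Linear functionals.** Two-point lower bounds are tight up to constants over convex parameter sets (Donoho, 1994). Cai and Low (2004) treat unions of convex sets, and their bound gives the first row of Table 1. For $\rho=0$, Proposition 2 is due to Cai and Low (2004) and Collier et al. (2017). Our proof uses the same kind of mixture argument.

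**Random signs and supports.** Random signs are a standard model for sparse recovery on incoherent designs (Candès and Plan, 2009). Chandrasekaran et al. (2025) use random supports to obtain efficient prediction on arbitrary designs. Controlling an observable through the concentration of a perturbed free energy is a familiar device in spin glass theory (Panchenko, 2013). We use a symmetric finite difference of such an energy as the estimator itself.

**Sparse linear bandits.** Abbasi-Yadkori et al. (2012) obtain $\tilde O(\sqrt{sdn})$ regret. Hao et al. (2021) and Schwartz et al. (2025) combine this rate with a data-poor rate of order $(sn)^{2/3}$, assuming sparse optimal actions.

## B Proofs for SeeSaw

### B.1 Proof of Proposition 1

Put $A=X/\sigma$ and $f(v)=\langle c,v\rangle/w$. All norms without a subscript are Euclidean. By Definition 1,
$$|f(v)|\le\|Av\|\qquad\text{whenever }\|v\|_0\le k.\tag{5}$$
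Define
$$\Psi_\pm(v)=\pm\tau f(v)+\langle\xi,Av\rangle-\tfrac12\|Av\|^2-\lambda\|\theta+v\|_0 .$$
Substituting $u=\theta+v$ in Algorithm 1 gives
$$F_\pm=\pm\tau f(\theta)-\tfrac12\|\xi\|^2+\max_{\|\theta+v\|_0\le k/2}\Psi_\pm(v).\tag{6}$$

**Step 1: the event $\mathcal E$.** For a set $T$ of $\min\{k,d\}$ columns, let $P_T$ project onto their span. Gaussian concentration gives
$$\mathbb P\big(\|P_T\xi\|>\sqrt k+2\sqrt{k\ell}\big)\le e^{-2k\ell}.$$
Since $\ell\ge\ell_k\ge1$, a union bound shows that
$$\mathcal E=\{|\langle\xi,Av\rangle|\le B\|Av\|\text{ for all }k\text{-sparse }v\}$$
has probability at least $1-e^{-k\ell}$.

**Step 2: a feasible set that does not depend on $\theta$.** Let $R=(\tau+B)(1+2\sqrt{s/k})$. For all $\theta\in\mathbb R^d$ and $\xi\in\mathbb R^n$, define
$$M_\pm(\theta,\xi)=\sup\{\Psi_\pm(v):\ \|v\|_0\le k,\ \|Av\|\le R\}.$$
These values are finite by (5). We claim that the maximum in (6) equals $M_\pm(\theta,\xi)$ when $\theta$ is $s$-sparse and $\mathcal E$ holds.

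Both feasible sets are contained in $\{v:\|v\|_0\le k\}$. It therefore suffices to show that a maximizer $v$ over this larger set belongs to both. Such a maximizer exists. Indeed, after fixing sets that contain the supports of $v$ and $\theta+v$, one maximizes a concave quadratic that is bounded above on an affine space, and there are finitely many choices of these sets.

Write $r=\|Av\|$ and $p=\pm\tau f(v)+\langle\xi,Av\rangle$. By (5) and $\mathcal E$, we have $p\le(\tau+B)r$. Hence
$$p-r^2/2\le(\tau+B)^2/2=\lambda k/4 .$$
Since $\Psi_\pm(v)\ge\Psi_\pm(0)\ge-\lambda s$, it follows that
$$\|\theta+v\|_0\le k/4+s\le k/2 .$$

If $r>0$, compare $v$ with $v'=(p/r^2)v$. Outside the support of $\theta$, the support of $v'$ lies in that of $\theta+v$. Thus $\|\theta+v'\|_0\le\|\theta+v\|_0+s$, and optimality of $v$ gives
$$p-\frac{r^2}2\ge\frac{p^2}{2r^2}-\lambda s .$$
This says that $(r-p/r)^2\le2\lambda s$. Therefore $r\le\tau+B+\sqrt{2\lambda s}=R$, which proves the claim.

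Let $\Gamma=(M_+-M_-)/(2\tau)$. By (6),
$$\hat c-\langle c,\theta\rangle=w\,\Gamma(\theta,\xi)\qquad\text{on }\mathcal E.\tag{7}$$

**Step 3: properties of $\Gamma$.** The following hold for all $\theta$ and $\xi$.

- The substitution $v\mapsto-v$ gives $M_\pm(-\theta,-\xi)=M_\mp(\theta,\xi)$. Hence $\Gamma(-\theta,-\xi)=-\Gamma(\theta,\xi)$.
- Changing one coordinate of $\theta$ changes each $\|\theta+v\|_0$ by at most one. So it changes $\Gamma$ by at most
$$\lambda/\tau=6(1+\epsilon)^2\epsilon^{-1}\sqrt{\ell/k}\le24\epsilon^{-1}\sqrt{\ell/k}.$$
- Each $M_\pm$ is $R$-Lipschitz in $\xi$. So $\Gamma$ is Lipschitz in $\xi$ with constant $R/\tau=(1+\epsilon)(1+2\sqrt{s/k})$.

Let $b(\theta)$ be the median of $\Gamma(\theta,\xi)$. It is unique, because a continuous function of a Gaussian vector has an interval as its support. The first two properties of $\Gamma$ pass to the median and give parts 1 and 2.

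Gaussian isoperimetry (Borell, 1975) states that an $L$-Lipschitz function of $\xi$ differs from its median by more than $Lz$ with probability at most $\mathbb P(|Z|>z)$. Together with (7), this gives part 3. ∎

### B.2 Proof of Lemma 1

Draw $n$ independent actions from $\mu$, and write $Q=Q(\mu)$. Fix a set $T$ of size $\min\{k,d\}$. On the range of $Q_{TT}$, the vectors $Q_{TT}^{-1/2}a_T$ have identity second moment and squared norm at most $g$.

The matrix Chernoff inequality (Tropp, 2012) states that the empirical second moment of such vectors has an eigenvalue below $1-\epsilon$ with probability at most $ke^{-\epsilon^2n/(2g)}$. This is at most $ke^{-2k\ell_k}$. Summing over $T$ gives at most $ke^{-k}<1$.

So some draw satisfies $v^\top\hat Qv\ge(1-\epsilon)v^\top Qv$ for all $k$-sparse $v$. The lemma follows from Definition 1. ∎

## C Proofs of the Estimation Lower Bounds

### C.1 Proof of Theorem 4

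**Part 1.** Fix an $s$-sparse $v$ with $\langle c,v\rangle=1$, and let $T$ be its support. Draw $\theta_T\sim N(0,\nu^2I)$ and set the other coordinates to zero. Given the magnitudes, the signs are uniform. So the average coverage of the estimator is at least $1-\alpha-\rho$.

Given $(X,Y)$, the variable $\langle c,\theta\rangle$ is normal with variance
$$c_T^\top\big(n\hat Q_{TT}/\sigma^2+I/\nu^2\big)^{-1}c_T .$$
By Cauchy–Schwarz, the reciprocal of this variance is at most $nv^\top\hat Qv/\sigma^2+\|v\|^2/\nu^2$.

An interval of given length has the largest normal probability when it is centered at the mean. Also, $\psi(x)=\mathbb P(Z^2\le x)$ is increasing and concave. Jensen's inequality therefore gives
$$1-\alpha-\rho\le\psi\big(r^2(nv^\top Qv/\sigma^2+\|v\|^2/\nu^2)\big).$$
Let $\nu\to\infty$, and use $\inf_vv^\top Qv=\omega_s(c;Q)^{-2}$. Finally, every nonadaptive design on $\mathcal A$ has $Q=Q(\mu)$ for some $\mu$, which gives the statements about $H_s$ and $G_s$.

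**Part 2.** Let $\mu$ be the expected empirical distribution of the actions under $\theta=0$. For any $s$-sparse $v$ with $v_i=r$, the laws of the observations under $0$ and $v$ are at total variation distance at least $1/2$. By the chain rule and Pinsker's inequality,
$$\frac{n\,v^\top Q(\mu)v}{2\sigma^2}=\mathrm{KL}(\mathbb P_0,\mathbb P_v)\ge\frac12 .$$
Minimizing over $v$ gives $r\ge\sigma\omega_s(e_i;Q(\mu))/\sqrt n$ for each $i$. ∎

### C.2 A lemma on sign patterns

**Lemma 2.** Let $\rho\le1/100$, and let $J\ge1$ be an integer. There are a number $D\in[8^{-1/2},s]$ with $D^2\gtrsim s_{\rho/J}$ and a set $\mathcal S\subseteq\{\pm1\}^s$ of size at most $J$ such that
$$\mathcal Z=\Big\{\zeta\in\{\pm1\}^s:\max_{u\in\mathcal S}\langle u,\zeta\rangle\ge D\Big\}$$
has density greater than $4\rho$. For $J=1$ we may take $\mathcal S=\{(1,\dots,1)\}$.

*Proof.* Let $q$ be the largest integer in $[s]$ with $9\rho\,11^q\le J$, and put $D=\sqrt{sq/8}$. By maximality, $q\gtrsim\min\{s,\log(2J/\rho)\}$.

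Split $[s]$ into $q$ groups, each of size at least $s/(2q)$. A sum of $m$ random signs has fourth moment at most $3m^2$. By the Paley–Zygmund inequality and symmetry, it is at least $\sqrt m/2$ with probability at least $3/32>1/11$. Applying this to every group gives $\mathbb P(\langle u,\zeta\rangle\ge D)\ge11^{-q}$ for uniform $u$ and any fixed $\zeta$.

Let $\mathcal S$ consist of $J$ independent uniform vectors. The expected density of $\mathcal Z$ is at least
$$1-(1-11^{-q})^J\ge\tfrac12\min\{1,J\,11^{-q}\}>4\rho .$$
For $J=1$, all choices of $\mathcal S$ give the same density. ∎

### C.3 Proof of Proposition 2

Take $\sigma=1$, and take $D$ and $\mathcal Z$ from Lemma 2 with $J=1$. Form $s$ disjoint cells of $N=\lfloor d/s\rfloor\ge10^4s^2$ coordinates each. Put $h=\sqrt{(\log N)/2}\gtrsim\sqrt{\log d}$.

For $\zeta\in\mathcal Z$, place the value $h\zeta_l$ at an independent uniform position in cell $l$. The $\chi^2$ divergence of the resulting mixture from $\mathbb P_0$ is
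$$\Big(1+\frac{e^{h^2}-1}{N}\Big)^s-1\le e^{s/\sqrt N}-1\le e^{0.01}-1 .$$
So their total variation distance is below $0.06$.

Suppose $r<hD/2$. Since $\mathbb P_0(|\hat c|\le r)\ge0.9$ and $\langle c,\theta\rangle\ge hD$, the coverage under each mixture is at most $0.16$. Hence there are positions for which the coverage, averaged over $\zeta\in\mathcal Z$, is at most $0.16$.

For these positions, at least half of $\mathcal Z$ has coverage at most $0.32$. This is more than a $\rho$ fraction of all sign patterns, which is a contradiction. Thus $r\ge hD/2$. ∎

## D Proof of Theorem 5

Throughout, $C$ is a sufficiently large absolute constant. In particular, $n$ is large and $s\le n^{1/3}$.

**Construction.** Apply Lemma 2 with $J=\lfloor K/(200n)\rfloor$. Since $J\ge\sqrt K$, we have $D^2\gtrsim s_{\rho/K}$. Put
$$h=(\kappa^2nD)^{-1/3},\qquad\eta=\kappa h,\qquad n_0=\lfloor\eta^{-2}\rfloor .$$
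Then $sh\le1/4$, and
$$1\le\eta^{-2}=nhD=(nD/\kappa)^{2/3}\le n.\tag{8}$$

There are $100n$ blocks of coordinates. Each block has $s$ cells, and each cell has $N=n^3$ coordinates. With one additional coordinate, numbered $0$, the dimension is $d=100sn^4+1$.

Let $U$ be an $L\times(d-1)$ sign matrix, where $L=C_0d$ for an absolute constant $C_0$. There are two kinds of arms.

- *Informative arms* are the vectors $(1,\kappa U_{i,\cdot})$ for $i\in[L]$.
- *Block arms* are indexed by a block $m$ and a vector $u\in\mathcal S$. Such an arm equals $u_l$ throughout cell $l$ of block $m$, for each $l$, and is zero elsewhere.

For large $C$ we have $d\le L\le n^5$, so there are at most $L+100nJ\le K$ arms.

**Choice of $U$.** Put $\gamma=1/(200s)$ and $M=5/\gamma$. For $y\in\mathbb R^L$ let
$$\Phi(y)=\prod_i\cosh y_i=\mathbb E\,e^{\langle y,x\rangle},$$
where $x$ is uniform on $\{\pm1\}^L$.

**Lemma 3.** The matrix $U$ can be chosen so that $\mathcal C_{\min}\ge\kappa^2/4$ and the following holds. For every cell and every $n$-sparse $y$ with $\Phi(y)\le M$,
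$$\frac1N\sum_{j\in\text{cell}}e^{\langle y,U_{\cdot,j}\rangle}\ge(1-\gamma)\Phi(y).\tag{9}$$

*Proof.* Draw the entries of $U$ independently and uniformly. The rows $(1,U_{i,\cdot})$ are independent, isotropic and subgaussian with an absolute constant. By Vershynin (2012, Theorem 5.39), the matrix they form has least singular value at least $\sqrt L-C'\sqrt d-t$ with probability at least $1-2e^{-c't^2}$, for absolute constants $c',C'>0$. For large $C_0$, this singular value is at least $\sqrt L/2$ with probability at least $0.9$. On that event, the uniform distribution on the informative arms shows that $\mathcal C_{\min}\ge\kappa^2/4$.

Now fix $y$ with $\Phi(y)\le M$. The variable $e^{\langle y,x\rangle}/\Phi(y)$ is nonnegative and has mean one. Its second moment is
$$\prod_i(1+\tanh^2y_i)\le\Phi(y)^2\le M^2 .$$
An average of $N$ independent such variables falls below $1-t$ with probability at most $e^{-Nt^2/(2M^2)}$ (Maurer, 2003). For $t=\gamma/2$, the magnitude of this exponent is $\gtrsim n^3/s^4\ge n^{5/3}$.

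Consider the $n$-sparse vectors with $\Phi(y)\le M$ whose entries are multiples of $\gamma/(4n)$. Their entries are bounded by $\log(2M)$, so there are $e^{O(n\log n)}$ of them. With probability at least $0.9$, inequality (9) therefore holds with $\gamma/2$ in place of $\gamma$ for all these vectors and all cells.

Finally, round an arbitrary admissible $y$ toward zero onto this grid. This preserves $\Phi\le M$ and moves $y$ by at most $\gamma/4$ in $\ell_1$ norm. Each side of (9) changes by a factor between $e^{-\gamma/4}$ and $e^{\gamma/4}$. Since $e^{-\gamma/2}(1-\gamma/2)\ge1-\gamma$, inequality (9) follows. ∎

**Parameters.** For a block $m$, a position $j_l$ in each of its cells, and $\zeta\in\mathcal Z$, let
$$\theta=-\tfrac12e_0+h\sum_{l=1}^s\zeta_le_{j_l}.$$
Then $\|\theta\|_1\le3/4$. Some arm of block $m$ has mean at least $hD$, the arms of all other blocks have mean zero, and the informative arms have mean at most $-1/4$.

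**An auxiliary game.** Fix an algorithm and vectors $x^1,\dots,x^s\in\mathbb R^L$. In the auxiliary game, all block arms have mean zero, and informative arm $i$ has mean $-\frac12+\eta\sum_lx^l_i$. The game stops after $n$ rounds or $n_0$ informative pulls, whichever comes first.

With $x^l=\zeta_lU_{\cdot,j_l}$, this game agrees with the real game until it stops or an arm of block $m$ is pulled. Let $P_{m,\zeta}$ be the law of its transcript for this choice, with the positions $j_l$ independent and uniform. Let $\bar P$ be the law when the $x^l$ are independent uniform sign vectors. The law $\bar P$ depends on neither $m$ nor $\zeta$.

**Lemma 4.** For all $m$ and $\zeta$, $\ \mathrm{TV}(P_{m,\zeta},\bar P)\le0.01$.

*Proof.* Replace the distributions of $x^1,\dots,x^s$ one at a time. It suffices to show that one replacement costs at most $2\gamma$ in total variation, with the other vectors held fixed.

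Let $P_x$ be the law of the transcript when $x^l=x$. For a sign vector $x$,
$$\frac{dP_x}{dP_0}=\exp\big(\langle W,x\rangle-\eta^2T/2\big).$$
Here $T\le n_0$ is the number of informative pulls, and $W_i$ is $\eta$ times the sum of the rewards of informative arm $i$, each centered by its mean under $P_0$. The vector $W$ is $n$-sparse, and $\eta^2T\le1$.

The mixture $P'$ over uniform $x$ has density $\Phi(W)e^{-\eta^2T/2}$ with respect to $P_0$. Apply (9) to $\zeta_lW$. On the event $\{\Phi(W)\le M\}$, the mixture over the cell has at least $1-\gamma$ times the density of $P'$. So the two mixtures are at distance at most
$$\gamma+P'(\Phi(W)>M).$$

Since $(dP_x/dP_0)^2=e^{\eta^2T}\,dP_{2x}/dP_0$, each likelihood ratio has second moment at most $e$ under $P_0$. By convexity, so does $dP'/dP_0$. Thus
$$\mathbb E_{P'}\Phi(W)\le e^{1/2}\,\mathbb E_{P_0}\Big(\frac{dP'}{dP_0}\Big)^2\le e^{3/2}<5 .$$
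Markov's inequality gives $P'(\Phi(W)>M)\le\gamma$. Summing over the $s$ replacements gives $2s\gamma=0.01$. ∎

**Completing the proof.** A transcript pulls arms from at most $n$ blocks. So some block $m$ is pulled with probability at most $0.01$ under $\bar P$. By Lemma 4, it is pulled with probability at most $0.02$ under $P_{m,\zeta}$ for every $\zeta\in\mathcal Z$.

Hence there are positions $j_1,\dots,j_s$ for which this probability, averaged over $\mathcal Z$, is at most $0.02$. With these positions fixed, it is at most $0.04$ for at least half of $\mathcal Z$.

For each such $\zeta$, one of the following happens in the real game with probability at least $0.96$.

- The learner makes $n_0$ informative pulls, and its regret is at least $n_0/4\ge\eta^{-2}/8$.
- The learner never pulls an arm of block $m$, and its regret is at least $nhD=\eta^{-2}$.

By (8), the expected regret is therefore
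$$\gtrsim(nD/\kappa)^{2/3}\gtrsim\big(s_{\rho/K}\,n^2/\kappa^2\big)^{1/3}.$$

Let $\beta=\frac12e_0+h\sum_le_{j_l}$. The sign patterns just found have a negative sign at coordinate $0$ and range over at least half of $\mathcal Z$. They form more than a $\frac12\cdot\frac12\cdot4\rho=\rho$ fraction of the sign patterns of $\beta$. ∎
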